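# Sharp lower bounds on the size of exact formulas for structured eigenvalue backward errors of rational matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unstructured eigenvalue backward error of an $n\times n$ rational matrix polynomial is a scaled singular value, while the known formulas for most symmetry structures require an eigenvalue optimization. We determine the price of removing this optimization. Let $n\ge2$, let the polynomial part have degree at least one, and fix a point $\lambda$ outside an explicit exceptional set, with $\lambda$ and the weights at $\lambda$ algebraic. For generic complex coefficients, the structured backward error is obtained from one eigenvalue problem of size $N$. Here $N=2n^2-n$ for T-even, T-odd and T-palindromic structures, and $N=n^3-n^2+n$ for Hermitian and related structures. For the $*$-palindromic structure $N=n^2$ in the polynomial case, but one rational term can raise it to $n^3-n^2+n$. If $N\ge5$, then for almost all Gaussian integer coefficients no finite combination of arithmetic, radicals and eigenvalue problems of size less than $N$ gives the backward error exactly.

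## 1. Introduction

We consider the rational eigenvalue problem $G(z)x=0$ for an $n\times n$ *rational matrix polynomial* (RMP)
$$
G(z)=\sum_{p=0}^d z^pA_p+\sum_{j=1}^k w_j(z)E_j. \tag{1.1}
$$
The weights $w_j$ are fixed scalar rational functions, and the complex matrices $A_p,E_j$ obey a symmetry $\mathbb S$. The *structured eigenvalue backward error* $\eta^{\mathbb S}(G,\lambda)$ is the size of the smallest change of these matrices that keeps the symmetry and makes $\lambda$ an eigenvalue. We ask how simple an exact formula for this number can be.

Problems of the form (1.1) occur in fluid–solid vibration and in the modelling of damped structures [14]. If arbitrary perturbations are allowed, the backward error is
$$
\eta(G,\lambda)=\frac{\sigma_{\min}(G(\lambda))}{\|\Lambda\|},\qquad \Lambda=(1,\lambda,\dots,\lambda^d,w_1(\lambda),\dots,w_k(\lambda)); \tag{1.2}
$$
see [19]. Structured backward errors of eigen*pairs* also have closed forms [1, 2, 3]. For eigen*values* of structured matrix polynomials, Bora, Karow, Mehl and Sharma [6, 7] and Prajapati and Sharma [18] obtained formulas that optimize an eigenvalue of a parameter-dependent Hermitian matrix. Prajapati and Sharma [19] carried this approach over to RMPs with ten structures. In the Hermitian and $*$-palindromic cases they minimize, over $d+k+1$ real parameters, the largest eigenvalue of a matrix of size $n(d+k+1)$. They prove that this gives the backward error when the optimal eigenvalue is simple. Later work treats several eigenpairs [10], Rosenbrock systems [13] and condition numbers [12].

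These papers leave open whether the optimization can be replaced by a direct expression like (1.2), and we know of no earlier lower bound for such expressions. We show that the answer is governed by the number $N$ in Table 1. Under assumption (2.1) below, the following hold in every row of the table.

- For generic $G$, one eigenvalue problem of size $N$ gives $\eta^{\mathbb S}(G,\lambda)$.
- If $N\ge5$, then for almost all $G$ with Gaussian integer entries, no finite sequence of arithmetic operations, radicals and eigenvalue problems of size less than $N$ gives it.
- This remains impossible if we also allow one-parameter eigenvalue optimizations for Hermitian pencils of size $m$ with $m(m-1)<N$.

| Structure | Condition on $A_p$ | Condition on $\lambda$ | $N$ |
|---|---|---|---|
| T-even, T-odd | $A_p^T=\pm(-1)^pA_p$ | none | $2n^2-n$ |
| Hermitian, skew-Hermitian | $A_p^*=\pm A_p$ | $\lambda\notin\mathbb R$ | $n^3-n^2+n$ |
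| $*$-even, $*$-odd | $A_p^*=\pm(-1)^pA_p$ | $\lambda\notin i\mathbb R$ | $n^3-n^2+n$ |
| T-palindromic | $A_p^T=A_{d-p}$ | $\lambda\notin\mathbb R$, or $d$ odd and $-1\ne\lambda<0$ | $2n^2-n$ |
| $*$-palindromic | $A_p^*=A_{d-p}$ | $\lvert\lambda\rvert\ne1$ and $w_j(\lambda)^2/\lambda^d>0$ for all $j$ | $n^2$ |
| $*$-palindromic | $A_p^*=A_{d-p}$ | all other $\lambda$ with $\lvert\lambda\rvert\ne1$ | $n^3-n^2+n$ |

*Table 1: Size of the eigenvalue problem needed for $\eta^{\mathbb S}(G,\lambda)$.*

In the cases of [19] that satisfy (2.1) but are missing from the table, one singular value suffices (Remark 2.3). The last two rows separate RMPs from matrix polynomials, because the condition on the weights is empty when $k=0$. All our bounds concern exact evaluation. They do not restrict iterative approximation.

The use of Galois groups to exclude exact formulas in optimization goes back to Bajaj [4], and our model of computation is close to that of Bannister, Devanny, Eppstein and Goodrich [5]. We compute the groups by monodromy, following Harris [11]. Algebraic degrees have been studied for semidefinite programs [15] and for Euclidean nearness problems [9, 16], and critical points of eigencurves are counted in [17, 21]. In particular, $n^2$ and $n^3-n^2+n$ are the Euclidean distance degrees of a general plane curve and a general surface of degree $n$ [9]. Those counts do not imply our result. The hypersurfaces met here are special, and a number of high degree may still be reachable through a chain of small eigenvalue problems.

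Section 2 defines the model of computation. Section 3 turns the backward error into a polynomial system, and Section 4 solves this system near diagonal matrices. Sections 5, 6 and 7 treat the T-even/T-odd, Hermitian and palindromic structures. Section 8 gives a $2\times2$ example.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $i=\sqrt{-1}$, and $\mathfrak S_N$, $\mathfrak A_N$ for the symmetric and alternating groups. The symbol $\bullet$ stands for $*$ or $T$. For $a\in\mathbb C$, the inequality $a>0$ means that $a$ is real and positive. *Generic* means outside a proper algebraic subset.

## 2. Preliminaries

Number the coefficients $A_0,\dots,A_d,E_1,\dots,E_k$ by $j=0,\dots,d+k$, and write $\Lambda=(f_0,\dots,f_{d+k})$. Each structure in [19] has the form
$$
\mathbb S=\{(\Delta_0,\dots,\Delta_{d+k})\in(\mathbb C^{n\times n})^{d+k+1}:\ \Delta_{j'}=s_j\Delta_j^\bullet\ \text{ for all }j\}.
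$$
For the palindromic structures, all $s_j=1$, with $j'=d-j$ for $j\le d$ and $j'=j$ for $j>d$. For the others, $j'=j$ and $s_j=\pm1$. The signs belonging to the $E_j$ are matched to symmetries of the weights, as listed in [19, Table 1]. We fix $\mathbb S$, the weights and $\lambda$, subject to the following.
$$
\textbf{Assumption:}\quad n\ge2,\quad d\ge1,\quad k\ge0,\quad\text{and all }f_j\text{ are finite, nonzero and algebraic.} \tag{2.1}
$$
Algebraicity holds, for instance, for floating point data.

**Definition 2.1** ([19]). For an RMP $G$ with coefficients in $\mathbb S$,
$$
\eta^{\mathbb S}(G,\lambda)=\inf\Big\{\Big(\sum_j\|\Delta_j\|^2\Big)^{1/2}:\ (\Delta_j)\in\mathbb S,\ \det\Big(G(\lambda)-\sum_jf_j\Delta_j\Big)=0\Big\}.
$$

Put $\tilde f_j=(|f_j|+|f_{j'}|)/2$ and $\rho^2=\sum_j\tilde f_j^2$. For those $z\in\mathbb C$ for which the constraints can be met, define
$$
Q(z)=\min\Big\{\|\alpha\|^2:\ \alpha\in\mathbb C^{d+k+1},\ \alpha_{j'}=s_j\alpha_j^\bullet,\ \sum_jf_j\alpha_j=z\Big\},\qquad q(z)=\rho^2Q(z)-|z|^2 .
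$$
The next lemma minimizes an eigenpair formula of the kind found in [1, 2, 3]. We need the precise constants, so a proof is given in Appendix A.

**Lemma 2.2.**

(i) *We have*
$$\rho^2\,\eta^{\mathbb S}(G,\lambda)^2=\min_{\|x\|=1}\Phi(x),\qquad \Phi(x)=\|G(\lambda)x\|^2+q(x^\bullet G(\lambda)x).$$

(ii) *The function $q$ is nonnegative. Let $z\ne0$. If $\bullet=*$, then $q(z)=0$ exactly when $s_jf_jf_{j'}/z^2>0$ for all $j$. If $\bullet=T$, then $q(z)=0$ exactly when $s_jf_j/f_{j'}>0$ for all $j$.*

**Remark 2.3.** In the cases left out of Table 1, the second term of $\Phi$ vanishes, so $\eta^{\mathbb S}(G,\lambda)=\sigma_{\min}(G(\lambda))/\rho$. For $\bullet=T$, either $G(\lambda)$ is skew-symmetric or (ii) gives $q=0$. For $\bullet=*$, the symmetry of the weights gives $s_jf_{j'}=\omega\bar f_j$ with a constant $\omega$. Then $z=x^*G(\lambda)x$ satisfies $z=\omega\bar z$, and (ii) applies.

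In the cases of Table 1, $q$ will be a real quadratic form on $\mathbb C=\mathbb R^2$. Let $K$ be any real number field that contains $|\lambda|$, the real and imaginary parts of the $f_j$, and the eigenvalues of $q$ together with the entries of an orthonormal eigenbasis. The real and imaginary parts of the free entries of the coefficients of $G$ form a vector $\mathbf e\in\mathbb R^D$. A statement holds for *almost all integer $G$* if it fails for only a fraction $O(B^{-1/2}\log B)$ of the vectors $\mathbf e\in\mathbb Z^D\cap[-B,B]^D$.

**Definition 2.4.** A *finite formula of size $m$* is a finite sequence of steps that starts from elements of $K$. Each step is an arithmetic operation, a complex conjugation, a radical of any order, or the computation of the eigenvalues of a matrix of size at most $m$ whose entries are already available.

Linear solves, eigenvectors and singular value decompositions are covered by these steps. The sequence may depend on $G$ in any way, so comparisons and branching are covered too.

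**Definition 2.5.** The backward error $\eta^{\mathbb S}(\cdot,\lambda)$ has *Galois degree $N$* if there is a monic polynomial $P$ of degree $N$ over $K(\mathbf e)$, with Galois group $\mathfrak S_N$, whose smallest real root is $\eta^{\mathbb S}(G,\lambda)^2$ for generic $\mathbf e\in\mathbb R^D$.

We use Hilbert's irreducibility theorem in the following quantitative form.

**Theorem 2.6** ([8], [20, §§3.2–3.4]). *Let $K$ be a number field and $P$ a separable polynomial over $K(\mathbf e)$. For all but $O(B^{D-1/2}\log B)$ vectors $\mathbf e\in\mathbb Z^D\cap[-B,B]^D$, the specialization of $P$ is defined and separable, and its Galois group over $K$ equals that of $P$.*

**Theorem 2.7.** *Suppose that $\eta^{\mathbb S}(\cdot,\lambda)$ has Galois degree $N$.*

(i) *For generic $\mathbf e\in K^D$, a finite formula with a single eigenvalue problem, of size $N$, gives $\eta^{\mathbb S}(G,\lambda)$.*

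(ii) *If $N\ge5$, then for almost all integer $G$ no finite formula of size $N-1$ gives $\eta^{\mathbb S}(G,\lambda)$.*

(iii) *Statement* (ii) *remains true if a step may also return the infimum or supremum over $t\in\mathbb R$, when finite, of the $j$th largest eigenvalue of $L_0+tL_1$. Here $L_0,L_1$ are available Hermitian matrices of size $m$ with $m(m-1)<N$.*

*Proof.* (i) Take the square root of the smallest real eigenvalue of the companion matrix of $P$.

(ii) By Theorem 2.6, for almost all integer $G$ the squared backward error is a root of a polynomial $P$ over $K$ of degree $N$ with group $\mathfrak S_N$. The output of a formula of size $N-1$ lies in a tower $K=K_0\subset K_1\subset\cdots$ of Galois extensions, each solvable or of degree at most $(N-1)!$. To accommodate conjugation, follow each splitting field by that of the conjugate polynomial.

Suppose that the group of $P$ over $K_j$ contains $\mathfrak A_N$. The group over $K_{j+1}$ is a normal subgroup of it, and the quotient is a quotient of $\mathrm{Gal}(K_{j+1}/K_j)$. The subgroup cannot be trivial, since $\mathfrak A_N$ is not solvable and $N!/2>(N-1)!$. So it contains $\mathfrak A_N$. Thus $P$ stays irreducible throughout the tower.

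(iii) It suffices to show that the returned value $\mu_0$ has degree at most $\max\{m,m(m-1)\}$ over the field of the entries. Let $h(t,\mu)$ be the squarefree part of $\det(L_0+tL_1-\mu I)$. Write $h=h_1(\mu)h_2(t,\mu)$, where every irreducible factor of $h_2$ involves $t$.

If $\mu_0$ is not attained, it is a limit of eigenvalues as $|t|\to\infty$. It is then a root of the leading coefficient of $h$ in $t$. If it is attained at $t_0$, then $h_t(t_0,\mu_0)=0$. Otherwise $t$ would locally be a function of $\mu$ on $h=0$, and the continuous eigenvalue function would be injective near its extremum. Hence either $h_1(\mu_0)=0$, or $(t_0,\mu_0)$ is one of the at most $m(m-1)$ common zeros of the coprime polynomials $h_2$ and $\partial_th_2$. ∎

It remains to prove that the Galois degrees are those of Table 1.

## 3. Reformulation as a polynomial system

In this section and the next, suppose that $G\mapsto G(\lambda)$ maps $\mathbb S$ onto $\mathbb C^{n\times n}$. Then $q$ is a real quadratic form on all of $\mathbb C$. Suppose also that $q\ne0$.

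If $\bullet=*$, let $r\in\{1,2\}$ be the rank of $q$. Choose a unimodular $\zeta$ that rotates the principal axes of $q$ to the coordinate axes, and write $\zeta G(\lambda)=X_1+iX_2$ with Hermitian $X_1,X_2$. Then
$$
\Phi(x)=\|(X_1+iX_2)x\|^2+\sum_{l=1}^rc_l(x^*X_lx)^2,\qquad c_l>0. \tag{H$_r$}
$$
If $\bullet=T$, the constraints defining $Q$ are complex linear. Hence
$$
\Phi(x)=\|G(\lambda)x\|^2+c_1|x^TG(\lambda)x|^2,\qquad c_1>0. \tag{T}
$$
We put $N=n^2$ for (H$_1$), $N=n^3-n^2+n$ for (H$_2$), and $N=2n^2-n$ for (T).

In case (T), set $r=1$, write $G(\lambda)=R_1+iR_2$ with real $R_1,R_2$, and define
$$
R=\begin{bmatrix}R_1&-R_2\\-R_2&-R_1\end{bmatrix},\quad X_1=\frac{R+R^T}2,\quad X_2=\frac{R-R^T}{2i},\quad J=\begin{bmatrix}0&-I\\I&0\end{bmatrix}.
$$
Both $R$ and $R^T$ anticommute with $J$. For $\xi=(\operatorname{Re}x,\operatorname{Im}x)$ we have
$$
\|R\xi\|=\|G(\lambda)x\|,\qquad x^TG(\lambda)x=\xi^TX_1\xi-i(J\xi)^TX_1\xi. \tag{3.1}
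$$

In all three cases, let $C=\operatorname{diag}(c_1,\dots,c_r)$ and, for $t\in\mathbb C^r$ and $\phi\in\mathbb C$, put
$$
W=(X_1-iX_2)(X_1+iX_2)-2\sum_{l=1}^rt_lX_l-\mu I,\qquad \mu=\phi+t^TC^{-1}t. \tag{3.2}
$$
We write $\det W=F(t,\phi)=h(t,\mu)$. Let $\mathbf p\in\mathbb R^{2n^2}$ list the real coordinates of $X_1,X_2$, or of $R_1,R_2$ in case (T). The coefficients of $F$ lie in $K[\mathbf p]$. We now allow $\mathbf p$ to be complex, so that in case (H$_r$) the matrices $X_1,X_2$ are arbitrary.

In case (H$_r$), a *solution* is a point $(t,\phi)$ with
$$
F=0,\qquad \nabla_tF=0. \tag{3.3}
$$
In case (T) we have $J^{-1}W(t,\phi)J=W(-t,\phi)$, so $F(t,\phi)=\tilde F(t^2,\phi)$. A *solution* is then a point $(u,\phi)$ with $\tilde F=\tilde F_u=0$. Away from $t=0$, this is (3.3) with $t$ and $-t$ identified.

A solution is *regular* if the Jacobian of its defining equations is nonsingular. For (3.3), this means that it is a smooth point of $F=0$ and a nondegenerate critical point of $\phi$ on that hypersurface. In particular, $F_\phi\ne0$ there.

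**Lemma 3.1.** *For generic $\mathbf p$ there are at most $N$ solutions. In case* (H$_2$)*, the polynomial $h$ is irreducible for generic $\mathbf p$.*

*Proof.* In the coordinates $(t,\mu)$, system (3.3) reads
$$
h=0,\qquad h_{t_l}+2(t_l/c_l)h_\mu=0\quad(l=1,\dots,r). \tag{3.4}
$$

Let $r=1$. The leading coefficient of $F$ in $t$ is a nonzero constant. If $X_2=0$ and $X_1$ is diagonal with distinct entries $a_j$, then $F=\prod_j(a_j^2-2a_jt-t^2/c_1-\phi)$ is squarefree. So the discriminant of $F$ in $t$ is generically a nonzero polynomial in $\phi$, and (3.4) has finitely many zeros. Bézout's theorem gives the bound $n^2$ for (H$_1$).

For (T), the second equation is divisible by $t$. Hence $F=\tilde F_u(t^2,\phi)=0$ has at most $2n(2n-1)$ zeros, counted with multiplicity. This count is twice the count in $(u,\phi)$, because $\mathbb C[t,\phi]$ is free of rank two over $\mathbb C[t^2,\phi]$.

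Let $r=2$, and let $h_0=\det(-2t_1X_1-2t_2X_2-\mu I)$ be the leading form of $h$. Generically, the projective curve $h_0=0$ is smooth, and $t^TC^{-1}t\ne0$ wherever $h_0=\partial_\mu h_0=0$. These conditions are Zariski open, so one example suffices. Let $X_1$ be the diagonal matrix of $n$th roots of unity, and let $X_2$ be $a$ times the cyclic shift, with $0<a^2\ne c_1/c_2$. Then $\pm h_0=\mu^n-(-2t_1)^n-(-2at_2)^n$ has both properties. Smoothness makes $h_0$, and therefore $h$, irreducible.

The three equations (3.4) have degree $n$. At infinity they reduce to $h_0=\partial_\mu h_0=0$, a finite scheme of length $n(n-1)$. Every affine solution also satisfies
$$
(t_2/c_2)h_{t_1}-(t_1/c_1)h_{t_2}=0 .
$$
Suppose that the degree $n$ part of this equation vanished at one of the points at infinity. Euler's identity gives $t_1\partial_{t_1}h_0+t_2\partial_{t_2}h_0=0$ there. Since $t^TC^{-1}t\ne0$, the two relations force $\nabla h_0=0$, contrary to smoothness. So the affine solution set has no limit point at infinity and is finite. By Bézout's theorem it has at most $n^3-n(n-1)$ points. ∎

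Let $U$ be the set of $\mathbf p\in\mathbb C^{2n^2}$ with at least $N$ regular solutions. Regular solutions persist under small changes of $\mathbf p$. Hence $U$ is open, and by Lemma 3.1 each of its points has exactly $N$ regular solutions. Being also constructible, $U$ is Zariski open. If $U\ne\emptyset$, the regular solutions form an $N$-sheeted covering of $U$. We denote its monodromy group by $\Gamma\subseteq\mathfrak S_N$.

**Lemma 3.2.** *Suppose that $U\ne\emptyset$, that $\Gamma=\mathfrak S_N$, and that at some point of $U$ two regular solutions have different values of $\phi$. Then $\eta^{\mathbb S}(\cdot,\lambda)$ has Galois degree $N$.*

*Proof.* Let $\phi_1,\dots,\phi_N$ be the local branches of $\phi$. If two were identical, then all would be, by double transitivity. So for generic $\mathbf p$ there are exactly $N$ solutions, all regular, with distinct values of $\phi$. The system is defined over $K(\mathbf p)$, hence so is $P=\prod_\nu(\phi-\phi_\nu)$. Analytic continuation along loops gives automorphisms of its splitting field. Thus $P$ has Galois group $\mathfrak S_N$.

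Let $\mathbf p$ be real and generic. We first show that $\min\Phi$ is a root of $P$. In case (H$_r$), let $x$ be a minimizer, and put $\phi=\Phi(x)$ and $t_l=-c_lx^*X_lx$. The Lagrange condition reads $Wx=0$, and $x^*(\partial W/\partial t_l)x=0$. The adjugate of $W$ is a multiple of $xx^*$, possibly zero. Jacobi's formula now gives (3.3).

In case (T), choose the phase of the minimizer so that $x^TG(\lambda)x$ is real. The square of its imaginary part then has zero gradient. By (3.1), $\xi$ is a critical point of $\|R\xi\|^2+c_1(\xi^TX_1\xi)^2$ on the sphere, and (3.3) follows as before. This gives a solution if $t\ne0$. If $t=0$, then $W(0,\phi)$ annihilates $\xi$ and $J\xi$, and the compression of $X_1$ to their span is zero. In an orthonormal basis starting with these vectors, we can extract a factor $t$ from each of the first two rows and the first two columns of $W(t,\phi)$. So $F=O(t^4)$, and $(0,\phi)$ is a solution.

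Conversely, let $\phi$ be a real root of $P$. Its solution is real, because the conjugate solution has the same value of $\phi$. In case (H$_r$), since $F_\phi\ne0$, the adjugate of $W$ is a nonzero multiple of $xx^*$ for a unit null vector $x$. Then $\nabla_tF=0$ gives $t_l=-c_lx^*X_lx$, and $x^*Wx=0$ gives $\phi=\Phi(x)$.

In case (T) we must have $u>0$. Otherwise $t=\sqrt u$ satisfies $\overline W=J^{-1}WJ$. The kernel of $W$ is then invariant under the antilinear map $\xi\mapsto J\bar\xi$, whose square is $-I$. It has dimension at least two, contradicting $F_\phi\ne0$. So $t$ is real and nonzero. For a real unit null vector $\xi$, the equation $(J\xi)^TW\xi=0$ gives $(J\xi)^TX_1\xi=0$. The preceding argument and (3.1) again give $\phi=\Phi(x)$.

Thus $\min\Phi$ is the smallest real root of $P$. Finally, $\mathbf e\mapsto\mathbf p$ is a linear surjection defined over $K$. So $K(\mathbf e)$ is purely transcendental over $K(\mathbf p)$, and the Galois group is unchanged. Rescaling $\phi$ by $\rho^2$ completes the proof. ∎

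## 4. Nearly diagonal problems

We locate all $N$ solutions when $X_1,X_2$ are nearly diagonal, and then let three of them interact. In case (H$_r$), take
$$
X_1=\operatorname{diag}(a_j),\qquad X_2=\operatorname{diag}(b_j)+\varepsilon Z, \tag{4.1}
$$
where $Z$ has zero diagonal. Put $g_j=(a_j,b_j)^T$ if $r=2$. If $r=1$, put $g_j=a_j$, $b_j=0$ and $t_2=0$.

In case (T), take $R_1=\operatorname{diag}(a_1,\dots,a_n)+\varepsilon Y_1$ and $R_2=\varepsilon Y_2$ with skew-symmetric $Y_1,Y_2$. Then (4.1) holds with indices $\pm1,\dots,\pm n$, with $a_{-j}=-a_j$, and with
$$
Z=-i\begin{bmatrix}Y_1&-Y_2\\-Y_2&-Y_1\end{bmatrix}.
$$
Generically, $Z_{jl}\ne0$ unless $l=\pm j$.

In all cases, substitution in (3.2) gives
$$
W=\operatorname{diag}(\ell_j)+\varepsilon\,[Z_{jl}m_{jl}]+\varepsilon^2Z^2, \tag{4.2}
$$
where
$$
\ell_j=g_j^Tg_j-2g_j^Tt-t^TC^{-1}t-\phi,\qquad m_{jl}=b_j+b_l-2t_2+i(a_j-a_l).
$$
The $\ell_j$ are affine functions of $(t,\mu)$. Near a point where three of them vanish, the following problem will appear.

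**Lemma 4.1.** *Let $M$ be a $3\times3$ matrix with given off-diagonal entries and unknown diagonal. There is a nonempty Zariski open set $\mathcal M\subset\mathbb C^6$ of off-diagonal parts, invariant under renumbering, for which $\operatorname{tr}M$ has exactly six critical points on the smooth part of $\det M=0$, all nondegenerate. These points form a connected covering of every nonempty Zariski open subset of $\mathcal M$.*

*Proof.* If the diagonal is $\xi$, then $\det M=\xi_1\xi_2\xi_3-\sum_j\gamma_j\xi_j+\gamma_0$. Here $\gamma_1=M_{23}M_{32}$, with $\gamma_2,\gamma_3$ defined cyclically, and $\gamma_0=M_{12}M_{23}M_{31}+M_{21}M_{32}M_{13}$. Every $\gamma$ with $\gamma_1\gamma_2\gamma_3\ne0$ occurs. The Lagrange equations $\det M=0$ and $\nabla_\xi\det M=\nu(1,1,1)^T$ are equivalent to
$$
\gamma_1=\xi_2\xi_3-\nu,\quad\gamma_2=\xi_1\xi_3-\nu,\quad\gamma_3=\xi_1\xi_2-\nu,\quad\gamma_0=2\xi_1\xi_2\xi_3-\nu(\xi_1+\xi_2+\xi_3).
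$$
This defines a polynomial map $\mathbb C^4\to\mathbb C^4$. A generic $\gamma$ is a regular value, and $\nu\xi_1\xi_2\xi_3\ne0$ on its fibre. The critical points are then nondegenerate.

Put $\pi=\xi_1\xi_2\xi_3$ and $\chi(\nu)=\prod_{j=1}^3(\nu+\gamma_j)$. The equations become
$$
\xi_j=\frac{\pi}{\nu+\gamma_j},\qquad \pi^2=\chi,\qquad \gamma_0\pi=2\chi-\nu\chi'.
$$
Their solutions correspond to the roots of $(2\chi-\nu\chi')^2/\chi=\gamma_0^2$. For distinct nonzero $\gamma_1,\gamma_2,\gamma_3$, the left side is a rational function of degree six. So there are generically six solutions. Intersecting the six renumbered copies of the resulting open set gives $\mathcal M$.

A matrix $M$ is such a critical point exactly when it is singular and its adjugate has equal nonzero diagonal entries. Equivalently, $M$ is diagonally similar to a rank two matrix with zero row and column sums. These matrices form an irreducible variety, so its nonempty Zariski open subsets are connected. ∎

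A *face* is a nonempty set $\mathcal I$ of at most $r+1$ indices. In case (T), the sets $\{j,-j\}$ are excluded. We call a configuration $\omega=(g,Z)$ *admissible* if it satisfies four conditions. The first is the following.

**(A1)** The $a_j$ are distinct. For each face with $|\mathcal I|\ge2$, the matrix $B^TCB$ is nonsingular, where $B$ has columns $g_j-g_{j_0}$ for $j\in\mathcal I\setminus\{j_0\}$, and $j_0\in\mathcal I$.

Under (A1), there is a unique point $y_{\mathcal I}=(t,\phi)$ such that
$$
\ell_j=0\quad(j\in\mathcal I),\qquad t=-C\sum_{j\in\mathcal I}\beta_jg_j,\qquad\sum_{j\in\mathcal I}\beta_j=1
$$
for some numbers $\beta_j$, which are also unique. We write $y_j$ for $y_{\{j\}}$. Since $\nabla_t\ell_j=-2(g_j+C^{-1}t)$,
$$
d\phi=-\sum_{j\in\mathcal I}\beta_j\,d\ell_j\quad\text{at }y_{\mathcal I}. \tag{4.3}
$$
The other conditions are imposed for every face.

**(A2)** $\ell_l(y_{\mathcal I})\ne0$ for $l\notin\mathcal I$.

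**(A3)** $Z_{jl}m_{jl}(y_{\mathcal I})\ne0$ for distinct $j,l\in\mathcal I$.

**(A4)** If $|\mathcal I|=3$, the off-diagonal array $\beta_jZ_{jl}m_{jl}(y_{\mathcal I})$ lies in $\mathcal M$.

Condition (A2) forces $\beta_j\ne0$, since otherwise $y_{\mathcal I}=y_{\mathcal I\setminus\{j\}}$ and $\ell_j$ vanishes there. The admissible configurations form a Zariski open subset $\Omega$ of an affine space. For $r=2$ and $j\ne l$, we also define $y'_{jl}$ as the point where $\ell_j=\ell_l=m_{jl}=0$.

**Lemma 4.2.** *Let $\omega\in\Omega$. For small $\varepsilon>0$, the parameter (4.1) lies in $U$, and its regular solutions are as follows:*

- *one near each $y_j$;*
- *two near each $y_{\mathcal I}$ with $|\mathcal I|=2$;*
- *if $r=2$, one near each $y'_{jl}$ and six near each $y_{\mathcal I}$ with $|\mathcal I|=3$.*

*In case* (T)*, the faces $\mathcal I$ and $-\mathcal I$ are identified.*

*Proof.* At $\varepsilon=0$, the hypersurface near $y_j$ is $\ell_j=0$. On it, $\phi$ has a critical point at $y_j$ with Hessian $-2C^{-1}$. This critical point persists.

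Now consider a point where exactly the $\ell_j$ with $j\in\mathcal I$ vanish, and $|\mathcal I|\ge2$. Use these $\ell_j$ as coordinates, together with $t_2$ when $r=|\mathcal I|=2$, and put $\ell_j=\varepsilon\xi_j$. Divide the rows of (4.2) indexed by $\mathcal I$ by $\varepsilon$. Then $\varepsilon^{-|\mathcal I|}F$ is holomorphic at $\varepsilon=0$, where it equals a nonvanishing factor times
$$
\det\big(\operatorname{diag}(\xi_j)+[Z_{jl}m_{jl}]\big)_{j,l\in\mathcal I}. \tag{4.4}
$$
For $\mathcal I=\{j,l\}$ this is $\xi_j\xi_l-\kappa$, where $\kappa=Z_{jl}Z_{lj}m_{jl}m_{lj}$.

Suppose that $|\mathcal I|=r+1$. By (4.3), the function $\varepsilon^{-1}(\phi-\phi(y_{\mathcal I}))$ tends to $-\sum\beta_j\xi_j$. For $r=1$, this limit has two nondegenerate critical points on $\xi_j\xi_l=\kappa$. For $r=2$, multiply row $j$ of (4.4) by $\beta_j$. Lemma 4.1 then gives six. All of them persist for small $\varepsilon$.

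Suppose that $r=2$ and $\mathcal I=\{j,l\}$. On the curve $\ell_j=\ell_l=0$, the function $\phi$ is a quadratic polynomial $\phi_0(t_2)$, with
$$
\phi_0''=-\frac{2(g_j-g_l)^TC(g_j-g_l)}{c_1c_2(a_j-a_l)^2}\ne0 .
$$
By (4.3), its critical point is $y_{\mathcal I}$. Near that point, parametrize the rescaled hypersurface by $t_2$ and $\xi_j\ne0$. At $\varepsilon=0$, the equation $\partial\phi/\partial t_2=0$ becomes $\phi_0'(t_2)=0$. At this value of $t_2$, the equation $\varepsilon^{-1}\partial\phi/\partial\xi_j=0$ becomes $\beta_j=\beta_l\kappa/\xi_j^2$. There are two solutions, each with a nonsingular triangular Jacobian, and they persist.

By (A3), the point $y'_{jl}$ differs from $y_{\{j,l\}}$ and from every $y_{\{j,l,\nu\}}$. So $\phi_0'\ne0$ there, and no third $\ell_\nu$ vanishes. Since $a_j\ne a_l$, the function $\kappa(t_2)$ has a simple zero there. We can therefore solve $\xi_j\xi_l=\kappa(t_2)$ for $t_2$. At $\varepsilon=0$ we obtain
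$$
\phi=\text{const}+(\phi_0'/\kappa')\,\xi_j\xi_l+O(\|\xi\|^4).
$$
The nondegenerate critical point $\xi=0$ persists.

The points $y_{\mathcal I}$ and $y'_{jl}$ are all distinct, by (A1)–(A3). In case (T), their $t$-coordinates are $-c_1a_j$ and $(a_j+a_l)/2$. These are nonzero, and $t\mapsto-t$ exchanges $y_{\mathcal I}$ and $y_{-\mathcal I}$. The numbers of solutions found for (H$_1$), (T) and (H$_2$) are therefore
$$
n+2\binom n2,\qquad n+2(n^2-n),\qquad n+2\binom n2+n(n-1)+6\binom n3 .
$$
Each equals the corresponding $N$. ∎

We say that these solutions are *attached* to the points $y_{\mathcal I}$ and $y'_{jl}$. They come from the implicit function theorem, applied to equations holomorphic in $(\omega,\varepsilon)$. So along a compact path in $\Omega$, one small $\varepsilon$ works throughout, and the solutions follow the critical points of the limit problems.

Next we find configurations where a single requirement fails. Let $e_1$ be the first unit vector of $\mathbb C^r$.

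**Lemma 4.3.** *Let $\{j,l\}$ be a two-element face. There is a configuration with $g_j=e_1$ and $g_l=-(1+2c_1)e_1$ at which $\ell_l(y_j)=0$, while all other requirements in* (A1)–(A4) *hold. In case* (T)*, the mirror requirement for $(-j,-l)$ is also excepted. Moreover, $\partial\ell_l(y_j)/\partial a_l\ne0$ there, so $\Omega\ne\emptyset$.*

*Proof.* For $r=1$ we have
$$
\ell_\nu(y_{j_1})=(a_\nu-a_{j_1})\big(a_\nu+(1+2c_1)a_{j_1}\big),\qquad\ell_\nu(y_{\{j_1,j_2\}})=(a_\nu-a_{j_1})(a_\nu-a_{j_2}).
$$
Since $1+2c_1>1$, generic choices of the remaining $a_\nu$ and of $Z$ will do. The derivative in the statement is $-2(1+c_1)$. The first formula also applies to $g_j,g_l$ when $r=2$.

For $r=2$, add real points $g_\nu$ one at a time, with distinct first coordinates and no three collinear. Then (A1) holds. For real $t$, the difference of two functions $\ell$ is the difference of the squared distances from $t$ to the corresponding points $g$. Each new requirement in (A2) asks that a rational function of $g_\nu$ be nonzero. None of these functions vanishes identically:

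- For an old face and the new index, only a circle is excluded. The same holds for a new three-element face and an old index.
- For the face $\{\nu\}$ and an old index $j_1$, the function is $\|Cg_\nu+g_{j_1}\|^2-\|Cg_\nu+g_\nu\|^2$. It is negative for large $g_\nu$.
- For the face $\{\nu,j_1\}$ and an old index $j_2$, the function is nonzero at $g_\nu=2g_{j_2}-g_{j_1}$, because no point is equidistant from three distinct collinear points.

So a generic choice works at each step. All $y_{\mathcal I}$ are real, hence every $m_{j_1j_2}(y_{\mathcal I})$ with $j_1\ne j_2$ has nonzero imaginary part. The numbers $\beta$ of three-element faces are nonzero, by (A2) for two-element faces. A generic $Z$ now satisfies (A3) and (A4). ∎

In particular, $U\ne\emptyset$. The values $\phi(y_j)=g_j^T(I+C)g_j$ for $j=1,2$ are generically different. Thus the only hypothesis of Lemma 3.2 still to be checked is $\Gamma=\mathfrak S_N$. We take the base point of the covering from Lemma 4.2.

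**Lemma 4.4.** *For each two-element face $\{j,l\}$, the group $\Gamma$ contains every permutation that moves only the three solutions attached to $y_j$ and $y_{\{j,l\}}$.*

*Proof.* Start at the configuration of Lemma 4.3 and vary $a_l$, using $\delta=\ell_l(y_j)$ as a coordinate in a small disc. The configurations with $\delta\ne0$ are admissible. The construction of the other $N-3$ solutions in Lemma 4.2 does not use $\delta\ne0$. For small $\varepsilon$, these solutions are therefore regular and single-valued on the whole disc, and they stay away from $y_j$.

To find the remaining three near $\delta=0$, put
$$
\delta=\varepsilon^{2/3}\hat\delta,\qquad t=-Cg_j+\varepsilon^{2/3}\tau,\qquad\phi=\phi(y_j)+\varepsilon^{4/3}\psi .
$$
Let $v=2(g_j-g_l)$, evaluated at $\delta=0$, and let $w=\hat\delta+v^T\tau$. Then
$$
\ell_j=-\varepsilon^{4/3}(\psi+\tau^TC^{-1}\tau),\qquad\ell_l=\varepsilon^{2/3}w+O(\varepsilon^{4/3}).
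$$
In (4.2), divide row $j$ and column $j$ by $\varepsilon^{2/3}$, and row $l$ and column $l$ by $\varepsilon^{1/3}$. The result is holomorphic in $\varepsilon^{1/3}$. At $\varepsilon=0$, the hypersurface becomes
$$
\psi=-\tau^TC^{-1}\tau-\kappa/w,
$$
where $\kappa\ne0$ by (A3). The critical points of $\psi$ are given by
$$
\tau=\frac{\kappa\,Cv}{2w^2},\qquad\hat\delta=w-\frac{b}{w^2},\qquad b=\tfrac12\kappa\,v^TCv\ne0 .
$$
The Hessian $-2C^{-1}-2\kappa vv^T/w^3$ is singular exactly when $w^3=-2b$.

The map $w\mapsto w-b/w^2$ has degree three. Its critical points with finite critical value are the three simple ones at $w^3=-2b$, and their values $3w/2$ are distinct. Its monodromy group is thus transitive and contains a transposition, so it is $\mathfrak S_3$.

Choose finitely many loops in the $\hat\delta$-plane that generate this group. For small $\varepsilon$, the three critical points persist along these loops as regular solutions close to $y_j$. The loops therefore lie in $U$. They generate all permutations of these three solutions and fix the other $N-3$.

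For fixed $\varepsilon$, the part of the $\delta$-disc that lies in $U$ has discrete complement, so it is connected. We move within it to a fixed $\delta\ne0$, where the three solutions are those attached to $y_j$ and $y_{\{j,l\}}$. We then move within the connected set $\Omega$ to the base point. ∎

**Corollary 4.5.** *The group $\Gamma$ contains every permutation that moves only solutions attached to faces with at most two elements. In cases* (H$_1$) *and* (T)*, $\Gamma=\mathfrak S_N$, and the backward error has Galois degree $N$.*

*Proof.* Apply Lemma 4.4 to $(j,l)$ and to $(l,j)$ for all two-element faces. The resulting transpositions form a connected graph on these solutions, so they generate the symmetric group on them. For $r=1$ there are no other regular solutions, and Lemma 3.2 applies. ∎

## 5. T-even and T-odd structures

Here $j'=j$ and $s_0=-s_1$. One of $A_0,A_1$ is an arbitrary symmetric matrix, and the other is an arbitrary skew-symmetric matrix. Since $\lambda\ne0$, the map $G\mapsto G(\lambda)$ is onto. Since one sign is negative, Lemma 2.2(ii) gives $q\ne0$. We are in case (T), and Corollary 4.5 gives the following result.

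**Theorem 5.1.** *Assume (2.1). The T-even and T-odd backward errors have Galois degree $2n^2-n$. In particular, for almost all integer $G$, the least size of a finite formula for them is exactly $2n^2-n$.*

## 6. Hermitian and related structures

In case (H$_2$), Corollary 4.5 reaches only $n^2$ of the solutions. Transitivity and a divisibility argument supply the rest.

**Lemma 6.1.** *In case* (H$_2$)*, $\Gamma=\mathfrak S_N$.*

*Proof.* We first show that $\Gamma$ is transitive. Fix $(X_1,X_2)\in U$ with $h$ irreducible, and consider the plane of parameters $(X_1+v_1I,\,X_2+v_2I)$, $v\in\mathbb C^2$. On this plane,
$$
F=h(t',\mu'),\qquad t'=t-v,\qquad\mu'=\phi+t^TC^{-1}t+2t^Tv-v^Tv .
$$
At a regular solution we have $h_\mu\ne0$, and $\nabla_tF=0$ is equivalent to
$$
(I+C^{-1})v=-C^{-1}t'-\frac{\nabla_th(t',\mu')}{2h_\mu(t',\mu')} .
$$
So $(t',\mu')$ determines both $v$ and the solution. The part of the covering above this plane is therefore isomorphic to a nonempty Zariski open subset of the irreducible surface $h=0$. It is connected, which proves transitivity.

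Call two solutions equivalent if they are equal or their transposition belongs to $\Gamma$. This is a $\Gamma$-invariant equivalence relation, so all its classes have the same size. By Corollary 4.5, one class $\mathcal B$ contains the $n^2$ solutions attached to faces with at most two elements.

We use two kinds of loops. The first kind stays in $\Omega$ and varies only $Z$. By Lemma 4.1, these loops act transitively on the six solutions attached to any given three-element face. The second kind follows a path in $\Omega$ to a renumbered copy of the base configuration. It then returns by simultaneous similarities of $X_1,X_2$, along a path in $GL_n(\mathbb C)$ from a permutation matrix to $I$. The return path leaves $F$ unchanged. These loops realize every permutation of the indices on the points of attachment.

Both kinds of loops preserve the set of $n^2$ solutions, hence they preserve $\mathcal B$. Together they are transitive on the $n(n-1)$ solutions attached to the points $y'_{jl}$. They are also transitive on the $n(n-1)(n-2)$ solutions attached to three-element faces. So $\mathcal B$ contains all or none of each of these two sets, and
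$$
|\mathcal B|/n\in\{\,n,\ \ 2n-1,\ \ n^2-2n+2,\ \ n^2-n+1\,\}.
$$
This number divides $N/n=n^2-n+1$. The first candidate leaves remainder $1$, and the third leaves remainder $n-1$. Since $4(n^2-n+1)=(2n-1)^2+3$, the second is a divisor only for $n=2$, where it equals the fourth. Hence $|\mathcal B|=N$, and $\Gamma$ contains all transpositions. ∎

**Theorem 6.2.** *Assume (2.1). Let $\mathbb S$ be Hermitian or skew-Hermitian with $\lambda\notin\mathbb R$, or $*$-even or $*$-odd with $\lambda\notin i\mathbb R$. Then $\eta^{\mathbb S}(\cdot,\lambda)$ has Galois degree $n^3-n^2+n$. In particular, for almost all integer $G$, this is the least size of a finite formula for $\eta^{\mathbb S}(G,\lambda)$.*

*Proof.* Up to a common unimodular factor, $A_0+\lambda A_1$ equals $H_0+\lambda H_1$ in the first two cases and $H_0+i\lambda H_1$ in the last two, with arbitrary Hermitian $H_0,H_1$. So $G\mapsto G(\lambda)$ is onto. By Lemma 2.2(ii), a nonzero root of $q$ would require $s_0s_1\lambda^2>0$, which is excluded. We are in case (H$_2$), and Lemmas 6.1 and 3.2 apply. ∎

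The theorem also limits how far the number of parameters in [19, Theorem 5.1] can be reduced.

**Corollary 6.3.** *Under the hypotheses of Theorem 6.2, the following holds for almost all integer $G$. If $\eta^{\mathbb S}(G,\lambda)$ is obtained by a finite formula of size $m$ together with one-parameter optimizations of size at most $m$, as in Theorem 2.7(iii), then*
$$
m(m-1)\ge n^3-n^2+n .
$$
*In particular, the size $m=n(d+k+1)$ is insufficient when $n>(d+k+1)^2$.*

*Proof.* The inequality follows from Theorem 2.7(iii). For the stated $m$ and $n$ we have $m^2\le n^2(n-1)$. ∎

For Hermitian pencils with $n\ge5$, the two parameters in the formula of [6] therefore cannot be reduced to one with Hermitian pencils of the same size $2n$.

## 7. Palindromic structures

For the $*$-palindromic structure, the rank of $q$ depends on the rational terms.

**Theorem 7.1.** *Assume (2.1), and let $|\lambda|\ne1$. If $w_j(\lambda)^2/\lambda^d>0$ for $j=1,\dots,k$, in particular if $k=0$, then the $*$-palindromic backward error has Galois degree $n^2$. Otherwise it has Galois degree $n^3-n^2+n$.*

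*Proof.* The real linear map $A_0\mapsto A_0+\lambda^dA_0^*$ is injective, because $|\lambda|\ne1$. Hence $G\mapsto G(\lambda)$ is onto. The product $f_jf_{j'}$ equals $\lambda^d$ for every polynomial coefficient, and it is the square of the weight for every rational term.

By Lemma 2.2(ii), a nonzero $z$ is a root of $q$ exactly when $\lambda^d/z^2>0$ and $w_j(\lambda)^2/z^2>0$ for all $j$. Under the stated condition, the roots of $q$ form a real line, and we are in case (H$_1$). Otherwise $q$ is definite, and we are in case (H$_2$). Apply Corollary 4.5 in the first case, and Lemmas 6.1 and 3.2 in the second. ∎

The conclusion of Corollary 6.3 holds in the second case as well, with the same proof.

**Theorem 7.2.** *Assume (2.1). Let $\lambda\notin\mathbb R$, or let $d$ be odd and $-1\ne\lambda<0$. Then the T-palindromic backward error has Galois degree $2n^2-n$.*

*Proof.* Let $m=\lfloor(d-1)/2\rfloor$. The number $\lambda^{d-2m}$ is $\lambda$ or $\lambda^2$, and it is not positive. So $q\ne0$ by Lemma 2.2(ii). The term $\lambda^m(A_m+\lambda^{d-2m}A_m^T)$ produces every skew-symmetric matrix. For odd $d$ it also produces every symmetric matrix, because $\lambda\ne-1$. For even $d$, the middle coefficient does so. Thus $G\mapsto G(\lambda)$ is onto, we are in case (T), and Corollary 4.5 applies. ∎

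## 8. Structured and unstructured backward errors compared

By Theorem 7.1, a generic $2\times2$ $*$-palindromic matrix polynomial of any degree has a backward error expressible by radicals, since $N=4$. One rational term can destroy this property.

**Example 8.1** ($*$-palindromic RMP). Let $\lambda=-2$ and
$$
G(z)=A+zA^*+\frac z{z+1}E,\qquad A=\begin{bmatrix}1+2i&i\\i&1+2i\end{bmatrix},\qquad E=\begin{bmatrix}2&0\\0&1\end{bmatrix}.
$$
Then $\Lambda=(1,-2,2)$, $\rho^2=\frac{17}2$, $Q(z)=\frac29|z|^2$ and $q(z)=\frac89|z|^2$. We may take $K=\mathbb Q$. We have
$$
G(-2)=\begin{bmatrix}3+6i&3i\\3i&1+6i\end{bmatrix},\qquad\eta(G,-2)=\tfrac13\sqrt{50-2\sqrt{337}}\approx1.215 .
$$
For a unit vector $x$, put $v_1=|x_1|^2-|x_2|^2$ and $v_2+iv_3=2\bar x_1x_2$. Then $v$ ranges over the unit sphere of $\mathbb R^3$, and
$$
9\Phi=770+8v_1^2+72v_2^2+68v_1+612v_2-54v_3 .
$$
A Lagrange multiplier $\nu$ gives
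$$
\frac{153}2\,\eta^{\mathbb S}(G,-2)^2=770-\nu-\frac{34^2}{\nu+8}-\frac{306^2}{\nu+72}-\frac{27^2}\nu, \tag{8.1}
$$
where $\nu$ is the positive root of
$$
\frac{34^2}{(\nu+8)^2}+\frac{306^2}{(\nu+72)^2}+\frac{27^2}{\nu^2}=1 .
$$
Thus $\eta^{\mathbb S}(G,-2)\approx1.704$. Clearing denominators gives the polynomial
$$
S(\nu)=\nu^6+160\nu^5-87969\nu^4-1689120\nu^3-17159040\nu^2-67184640\nu-241864704 .
$$

Modulo $7$, its irreducible factors are $\nu-2$ and $\nu^5+\nu^4+2\nu^3+5\nu^2+2$. Modulo $5$ it equals $\nu^6+\nu^4+1$, which has no root. So $S$ is irreducible over $\mathbb Q$, and its Galois group contains a $5$-cycle. The group is therefore doubly transitive.

The $3$-adic valuations of the coefficients, starting from the constant term, are $10,8,4,3,1,0,0$. By the Newton polygon, $S$ has two linear and two quadratic factors over $\mathbb Q_3$. One quadratic factor has roots of valuation $3/2$ and is ramified. The other is unramified, since after the substitution $\nu=27\nu'$ and rescaling it reduces to $\nu'^2+1$. So the inertia group at $3$ contains a transposition, and the Galois group is $\mathfrak S_6$.

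The right side of (8.1) is irrational, for otherwise $\nu$ would satisfy a quartic equation over $\mathbb Q$. Since $\mathbb Q(\nu)$ has no intermediate fields, it is generated by $\eta^{\mathbb S}(G,-2)^2$. By the argument for Theorem 2.7(ii), no combination of arithmetic, radicals and eigenvalue problems of size at most five gives this backward error.

**Remark 8.2.** Both experiments in [19, Section 7] have $n=3$, and their weights and points $\lambda$ give $N=21$. For the $*$-palindromic one, this is because $w(\lambda)^2/\lambda=(\lambda^3+2+\lambda^{-3})^{-1}$ is not real. Deleting its rational term would lower $N$ to $9$.

## 9. Conclusion

Under (2.1), we have determined the least size of a finite formula for the structured eigenvalue backward error in every case of Table 1 with $N\ge5$, for almost all integer RMPs. The only case with $N<5$ is $N=4$, where radicals suffice generically. The values of $N$ do not grow with $d$ or $k$. They are quadratic in $n$ for the T-structures and for $*$-palindromic polynomials. They are cubic for Hermitian and related structures, and for $*$-palindromic RMPs that violate the condition of Theorem 7.1. The optimization in [6, 7, 18, 19] can thus be removed only by passing to eigenvalue problems of these sizes. In the cubic cases, we do not know whether the one-parameter bound of order $n^{3/2}$ is attained.

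## References

1. B. Adhikari, Backward errors and linearizations for palindromic matrix polynomials, arXiv:0812.4154.
2. B. Adhikari and R. Alam, On backward errors of structured polynomial eigenproblems solved by structure preserving linearizations, *Linear Algebra Appl.* 434 (2011).
3. S. S. Ahmad and V. Mehrmann, Backward errors and pseudospectra for structured nonlinear eigenvalue problems, *Oper. Matrices* 10 (2016).
4. C. Bajaj, The algebraic degree of geometric optimization problems, *Discrete Comput. Geom.* 3 (1988).
5. M. J. Bannister, W. E. Devanny, D. Eppstein and M. T. Goodrich, The Galois complexity of graph drawing, *J. Graph Algorithms Appl.* 19 (2015).
6. S. Bora, M. Karow, C. Mehl and P. Sharma, Structured eigenvalue backward errors of matrix pencils and polynomials with Hermitian and related structures, *SIAM J. Matrix Anal. Appl.* 35 (2014).
7. S. Bora, M. Karow, C. Mehl and P. Sharma, Structured eigenvalue backward errors of matrix pencils and polynomials with palindromic structures, *SIAM J. Matrix Anal. Appl.* 36 (2015).
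8. S. D. Cohen, The distribution of Galois groups and Hilbert's irreducibility theorem, *Proc. London Math. Soc.* (3) 43 (1981).
9. J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels and R. R. Thomas, The Euclidean distance degree of an algebraic variety, *Found. Comput. Math.* 16 (2016).
10. M. Gnazzo and L. Robol, Backward errors for multiple eigenpairs in structured and unstructured nonlinear eigenvalue problems, arXiv:2405.06327.
11. J. Harris, Galois groups of enumerative problems, *Duke Math. J.* 46 (1979).
12. R. P. Kalita, A. Prajapati and P. Sharma, On structured condition number of rational matrix functions, arXiv:2509.21101.
13. D. Lu, A. Prajapati, P. Sharma and S. Bora, Eigenvalue backward errors of Rosenbrock systems and optimization of sums of Rayleigh quotient, arXiv:2407.03784.
14. V. Mehrmann and H. Voss, Nonlinear eigenvalue problems: a challenge for modern eigenvalue methods, *GAMM-Mitt.* 27 (2004).
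15. J. Nie, K. Ranestad and B. Sturmfels, The algebraic degree of semidefinite programming, *Math. Program.* 122 (2010).
16. G. Ottaviani, P.-J. Spaenlehauer and B. Sturmfels, Exact solutions in structured low-rank approximation, *SIAM J. Matrix Anal. Appl.* 35 (2014).
17. B. Plestenjak, On properties and numerical computation of critical points of eigencurves of bivariate matrix pencils, arXiv:2411.07450.
18. A. Prajapati and P. Sharma, Optimizing Rayleigh quotient with symmetric constraints and their applications to perturbations of the structured polynomial eigenvalue problem, arXiv:2106.13717.
19. A. Prajapati and P. Sharma, Structured eigenvalue backward errors for rational matrix polynomials with symmetry structures, arXiv:2208.13420 (August 2022).
20. J.-P. Serre, *Topics in Galois Theory*, 2nd ed., A K Peters, 2008.
21. Y. Su, T. Lu and Z. Bai, 2D eigenvalue problem I: existence and number of solutions, arXiv:1911.08109.

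## Appendix A. Proof of Lemma 2.2

(i) The determinant in Definition 2.1 vanishes exactly when $\sum_jf_j\Delta_jx=G(\lambda)x$ for some unit vector $x$. Fix such a vector $x$. For a vector $v$, put $\hat v=v$ if $\bullet=*$, and $\hat v=\bar v$ if $\bullet=T$. Write
$$
G(\lambda)x=z\hat x+b\hat y,\qquad z=x^\bullet G(\lambda)x,\qquad b^2=\|G(\lambda)x\|^2-|z|^2,
$$
where $b\ge0$ and $y$ is a unit vector orthogonal to $x$. It suffices to show that the least value of $\sum_j\|\Delta_j\|^2$ for this $x$ is $Q(z)+b^2/\rho^2$.

For a feasible perturbation, write $\Delta_jx=\alpha_j\hat x+v_j$ with $v_j\perp\hat x$. Then $\alpha_j=x^\bullet\Delta_jx$, so $\alpha$ satisfies the constraints defining $Q(z)$. Put $b_j=\max\{\|v_j\|,\|v_{j'}\|\}$. Since $\|\Delta_j\|=\|\Delta_{j'}\|$ and $|\alpha_j|=|\alpha_{j'}|$, we have $\|\Delta_j\|^2\ge|\alpha_j|^2+b_j^2$. Moreover,
$$
b\le\sum_j|f_j|b_j=\sum_j\tilde f_jb_j\le\rho\Big(\sum_jb_j^2\Big)^{1/2}.
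$$
This proves the lower bound.

For attainment, let $\alpha$ realize $Q(z)$. Put
$$
\gamma_j=\frac{b\,\tilde f_j|f_j|}{\rho^2f_j},\qquad B_j=\begin{bmatrix}\alpha_j&s_j\gamma_{j'}^\bullet\\\gamma_j&\delta_j\end{bmatrix},\qquad\Delta_j=[\hat x\ \ \hat y]\,B_j\,[x\ \ y]^* .
$$
If $b=0$, take $\delta_j=0$. If $b>0$, then $|\gamma_j|=|\gamma_{j'}|\ne0$, and there is a unique $\delta_j$ that makes $B_j$ a multiple of a unitary matrix. This uniqueness gives $B_{j'}=s_jB_j^\bullet$. So in both cases $(\Delta_j)\in\mathbb S$ and $\|\Delta_j\|^2=|\alpha_j|^2+|\gamma_j|^2$. Finally, $\sum_jf_j\gamma_j=b$ and $\sum_j|\gamma_j|^2=b^2/\rho^2$. The perturbation is therefore feasible and attains the bound.

(ii) Let $\alpha$ satisfy the constraints defining $Q(z)$. Then
$$
|z|\le\sum_j|f_j||\alpha_j|=\sum_j\tilde f_j|\alpha_j|\le\rho\|\alpha\| .
$$
Hence $q\ge0$. For $z\ne0$, equality holds exactly when $\alpha_j=z\tilde f_j|f_j|/(\rho^2f_j)$ for all $j$. Substituting this vector in $\alpha_{j'}=s_j\alpha_j^\bullet$ gives the stated conditions. ∎
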